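# Learning similarity from noisy chains: the computational price of Pair Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Guidetti observed that Siamese networks trained on dense sets of pairs generalize worse under Pair Label Noise (PLN) than under the same amount of Single Label Noise (SLN). We ask how large this gap can be for arbitrary learners of bounded running time. We use a variant of their chain datasets, of the same density, in which negative partners come from the next index. The tasks have an even number $K$ of classes and are learnable in time $m$ from statistical queries to class-labeled data. Every such task can be learned in time $m^{O(1)}$ from dense pairs with SLN, in time $m^{O(K)}$ from dense pairs with PLN or from sparse pairs, and in time $m^{O(K^2)}$ from independent online pairs. If exponentially secure pseudorandom functions exist, the last two exponents are optimal up to constant factors, for $K$ between 32 and a small power of $m$. Faster learners stay at chance level on tasks where dense SLN allows a test error below 1%. For efficiently samplable tasks of this kind with a growing number of classes, a polynomial-time gap of $o(1)$ against $1/2-o(1)$ is possible if and only if one-way functions exist.

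## 1 Introduction

In similarity learning, a model is trained on pairs of samples labeled as similar or different. The pairs form a graph, and the information they carry depends on that graph. A single positive pair relates two images. A long chain of correct positive pairs sorts a whole class.

Fonseca and Guidetti [1] studied how this structure interacts with noise. They compared *Single Label Noise* (SLN), which corrupts class labels before the pairs are formed, with *Pair Label Noise* (PLN), which corrupts the pair labels. On sparse datasets the two had comparable effects. On dense datasets, overparametrized Siamese networks generalized worse under PLN. The authors attributed this to inconsistent cycles, an effect they named *Density-Induced Break of Similarity* (DIBS). They also compared offline and online training, following [2].

Their theorem concerns the training error, while the gap in test error is an observation about particular networks. Could a better learner always close this gap, and at what cost?

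We answer this question for tasks with $K$ classes that can be learned in time $m$ from statistical queries to class-labeled data. Our offline datasets are the chains of [1] with the negative partners shifted by one index. Section 2 explains why the shift is needed. We prove the following.

- Every such task can be learned within the times in Table 1. Polynomially many pairs suffice in all nine settings, so the differences in exponent are computational.
- If exponentially secure pseudorandom functions exist, the exponents $K$ and $K^2$ are optimal up to constant factors, for even $K$ between 32 and a small power of $m$. Faster learners do no better than guessing, up to $o(1)$.
- Under the same assumption, the offline lower bound survives when the learner also receives noisy labels for all pairs whose indices differ by a bounded amount.
- An efficiently samplable family of such tasks with polynomial-time test error $o(1)$ under dense SLN and $1/2-o(1)$ under dense PLN exists if and only if one-way functions exist.

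| | No noise | SLN | PLN |
|---|---|---|---|
| Dense | $m^{O(1)}$ | $m^{O(1)}$ | $m^{\Theta(K)}$ |
| Sparse | $m^{\Theta(K)}$ | $m^{\Theta(K)}$ | $m^{\Theta(K)}$ |
| Online | $m^{\Theta(K^2)}$ | $m^{\Theta(K^2)}$ | $m^{\Theta(K^2)}$ |

**Table 1.** Worst-case learning time at fixed noise and sampling rates. The upper bounds are unconditional. The lower bounds hold under the hypotheses of Theorem 1.

### 1.1 Related work

Several works show that pair labels can replace class labels from a statistical point of view [3, 4, 5]. They do not give running-time lower bounds. We are not aware of an earlier published computational separation between PLN and SLN.

The closest technical work concerns mixtures observed through small groups of samples from one component. Rabani, Schulman and Swamy [6] show that a general $K$-component mixture requires groups of size $2K-1$, and exponentially many groups when their size is $O(K)$; see also [7]. We borrow moment matching from this literature, along with reconstruction from one-dimensional projections [6, 8]. Those lower bounds concern parameter recovery from independent groups. Ours concern prediction, and the offline bound holds on one large graph with no limit on the size of its components.

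Hiding a cryptographic key in the examples is an established way to separate learning models [9, 10]. A converse deriving one-way functions from a learning separation appears in [11], for robust classification. Our upper bounds use the noise tolerance of statistical queries [12] and the randomized rounding used for reproducible learning [13].

## 2 Dataset construction

A *task* is a list $D=(D_1,\dots,D_K)$ of distributions on $\{0,1\}^d$ with disjoint supports. The number of classes $K$, called $n_c$ in [1], is even. We call the samples *images*.

To generate a *test pair*, draw a fair bit $y$ and a uniform class $c$. Put $c'=c$ if $y=1$, and otherwise draw $c'$ uniformly from the other classes. Then draw $x\sim D_c$ and $x'\sim D_{c'}$ independently. The test error of a pair classifier is $\operatorname{err}(h)=\Pr[h(x,x')\ne y]$.

**Similarity graph.** An offline dataset has $n$ *layers* of $K$ positions. Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of $[K]$. Position $i$ of layer $t$ holds an independent image *filed* under class $\pi_t(i)$.

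For $t<n$ and $j\le K/2$, take positions $2j-1,2j$ of layer $t$ and the two positions of layer $t+1$ filed under the same two classes. These four positions form a *box*. We list its four pairs that join the two layers. A pair has label 1 if its filed classes agree, and label 0 otherwise. The learner sees the images, their positions and the labeled pairs, but not the $\pi_t$.

- **Sparse connections.** Each pair is kept independently with probability $r\in(0,1)$.
- **Dense connections.** All pairs are kept, so $r=1$.
- **Online pairs.** In place of the layers, the learner receives independent labeled pairs generated like the test pair.

As in [1], the positive pairs of the dense dataset form one chain per class, and each interior image lies in two positive and two negative pairs. Our chains are open, and negative partners are chosen reciprocally from the *next* layer. In [1] they come from the same layer. With that choice, a pair is positive exactly when it joins different layers, so a learner that knows the layers can undo PLN. The shift removes this shortcut.

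**Noise introduction.** We allow either or both of the following, with $q,\tilde q\in[0,1)$.

- **SLN.** Independently with probability $q$, an image is *redrawn*: its true class is uniform, regardless of its filed class. An image filed under $c$ thus has law $D_c^q=(1-q)D_c+\frac qK\sum_{c'}D_{c'}$.
- **PLN.** Independently with probability $\tilde q$, a pair label is replaced by a fair bit.

As in [1], the two have the same effective noise when $q-q^2/2=\tilde q/2$. If an online pair has a redrawn image or a replaced label, its label is independent of its images. Hence $h$ disagrees with the observed label of an online pair with probability
$$\tfrac12+(1-\tilde q)(1-q)^2\left(\operatorname{err}(h)-\tfrac12\right).\tag{1}$$

An offline pair is *lost* if it is deleted or its label is replaced. This has probability
$$\eta=1-r(1-\tilde q).$$
Thus $\eta=0$ exactly for dense data without PLN. The rates $q,\tilde q,r$ are fixed and known, and implied constants may depend on them.

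### 2.1 Learning setup

**Easy families.** A statistical query [12] is a circuit $g:\{0,1\}^d\to[-1,1]$. An answer with tolerance $1/m$ is any vector within $1/m$ of $(\mathbb E_{D_c}g)_{c\le K}$ in every coordinate.

Let $m\ge\max(K,d)$. A family of tasks is *$(m,\varepsilon)$-easy* if a deterministic algorithm, running in time $m$ and making adaptive queries with tolerance $1/m$, always outputs a circuit $h$ with $\operatorname{err}(h)\le\varepsilon$. This must hold for every task of the family and every ordering of its classes.

**Predictors.** Our lower bounds apply to arbitrary circuits that read a training set and two test images, and output a bit. We call these *predictors*. Their size includes their inputs. Training and evaluating a model in total time $S$ gives a predictor of size $S^{O(1)}$. The *average error* is taken over a uniform task of the family, the training set and the test pair.

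**Cryptographic assumptions.** Let $F_s:\{0,1\}^\kappa\to\{0,1\}^\kappa$ be computable in polynomial time from a key $s\in\{0,1\}^\kappa$. Let $\operatorname{Adv}(\kappa,S)$ be the largest advantage of an oracle circuit of size $S$ in distinguishing $F_s$, for uniform $s$, from a random function.

We call $F$ *exponentially secure* if $\operatorname{Adv}(\kappa,2^{\beta\kappa})\le2^{-\beta\kappa}$ for some $\beta\in(0,1]$ and all large $\kappa$. One-way functions are always meant against polynomial-size circuits. If they exist, some $F$ has negligible advantage at every polynomial size [14, 15].

## 3 Results

**Lower and upper bounds.**

**Theorem 1.** *Assume that an exponentially secure $F$ exists. There is $c>0$ such that the following holds for all large $m$ and all even $K$ with $32\le K\le m^c$.*

*(a) Let $\eta>0$. There is an $(m,1/128)$-easy family on which every offline predictor of size at most $m^{cK}$ has average error at least $1/2-m^{-c}$. For any fixed $w\ge1$, this remains true if the predictor also receives all other pairs of images at most $w$ layers apart, subject to the same deletion and noise.*

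*(b) There is an $(m,1/128)$-easy family on which every online predictor of size at most $m^{cK^2}$ has average error at least $1/2-m^{-c}$, with or without noise.*

**Theorem 2.** *Every $(m,\varepsilon)$-easy family can be learned to test error $\varepsilon+1/m$, with probability at least $0.9$, in time*

*(a) $m^{O(1)}$ from offline data with $\eta=0$;*

*(b) $m^{O(K)}$ from offline data with $\eta>0$;*

*(c) $m^{O(K^2)}$ from only $m^{O(1)}$ pairs, online or offline.*

In particular, the assumption of Theorem 1 gives a family on which dense SLN allows error below 1% in polynomial time, while dense PLN of the same effective rate forces chance level up to time $m^{\Omega(K)}$. By Theorem 2(b), no easy family can do this beyond time $m^{O(K)}$.

Some computational assumption is necessary for such a gap. Call a sequence of families $(\mathcal F_\lambda)$ *efficient* if:

- its tasks are indexed by the strings $\theta$ of some length polynomial in $\lambda$;
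- $D_c$ can be sampled from $(\theta,c)$ in polynomial time;
- one algorithm witnesses that every $\mathcal F_\lambda$ is $(m,o(1))$-easy, with $\lambda\le m\le\lambda^{O(1)}$.

By Theorem 2(a), dense SLN allows error $o(1)$ in polynomial time on every efficient sequence.

**Theorem 3.** *Fix $\tilde q\in(0,1)$. One-way functions exist if and only if there is an efficient sequence on which every polynomial-size predictor trained on dense PLN data has average error at least $1/2-o(1)$.*

We now prove Theorem 1. The proofs of Lemma 4 and of Theorems 2 and 3 are in the Supplementary Material.

**Construction of the hard tasks.** Each image will contain its class in encrypted form. The key will be spread over weak *hints*, which become readable once many images have been sorted by class.

Fix an even $k$ with $4\le k\le K$, put $L=k/2$, and let $R=2^b\ge\max(8,K)$. The classes $1,\dots,k$ are the *carriers*. The *coarse class* $\bar c=\max(c,k)$ merges them into one. A key $s$ determines vectors $a_1,\dots,a_k\in[-1,1]^J$ in one of two ways.

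*Offline family.* Here $J=1$ and $\kappa=bL$. Read $s$ as digits $s_0,\dots,s_{L-1}\in\{0,\dots,R-1\}$. With $T_j$ the Chebyshev polynomials, put
$$p_s=T_k+\frac1{kR}\sum_{j=0}^{L-1}s_jT_j.\tag{2}$$
The second term has absolute value below $1/2$ on $[-1,1]$. So $p_s$ alternates in sign at the $k+1$ extremal points of $T_k$, and has $k$ roots $a_1<\dots<a_k$ in $(-1,1)$. Its $L+1$ highest coefficients do not depend on $s$. Neither, then, do the first $L$ elementary symmetric functions of its roots. Therefore
$$\text{every symmetric polynomial of degree at most }L\text{ in }a_1,\dots,a_k\text{ is independent of }s.\tag{3}$$

*Online family.* Here $J=L$ and $\kappa=b\binom L2$. Read $s$ as digits $s_{ij}\in\{0,\dots,R-1\}$ for $1\le i<j\le L$. Let $A$ be skew-symmetric with $A_{ij}=s_{ij}/R^3$ for $i<j$. The matrix $U=(I-A)(I+A)^{-1}$ is orthogonal. Let $a_1,\dots,a_k$ be its rows and their negatives. For every key,
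$$\sum_ca_c=0,\qquad\sum_ca_ca_c^\top=2I.\tag{4}$$

*Images.* In both families, a task is indexed by two keys $s,s'\in\{0,1\}^\kappa$. An image of class $c$ is
$$x=\big(\text{hint},\ \nu,\ F_s(\nu)\oplus\bar c,\ F_{s'}(\nu)\oplus c\big),\tag{5}$$
where $\nu\in\{0,1\}^\kappa$ is uniform and classes are encoded as $\kappa$-bit strings.

To generate the hint, *mark* the image with probability $R^{-8}$, independently of its class. The hint is the zero vector of $\mathbb R^J$ unless the image is marked and $c$ is a carrier. In that case it is $\zeta e_j$, where $j\in[J]$ is uniform and $\zeta=\pm1$ has conditional mean $a_{c,j}$.

The last field of (5) serves only to make the supports disjoint. The third field encrypts the coarse class, so the key $s$ never protects the information from which $s$ can be recovered. This lets us use an ordinary pseudorandom function.

**Lemma 4.** *There is a constant $C$, depending only on $F$, such that both families are $(R^C,k^2/(2K^2))$-easy.*

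**Origin of the gap.** The *transcript* of a dataset consists of its pairs, their observed labels, and the hint and coarse true class of every image. The next lemma says that it reveals almost nothing about $s$.

The reason is that two chains can be exchanged undetectably wherever the pairs that would tell them apart are lost. These exchanges shuffle the carriers much faster than hints arrive.

**Lemma 5.** *(a) In both families, the law of the transcript of an online pair does not depend on $s$.*

*(b) In the offline family, let $\eta>0$ and $R\ge\max(w,\eta^{-2w(w+1)})$. The transcript of an offline dataset with $N$ images, including the extra pairs of Theorem 1(a), is within total variation distance $2N2^{-\kappa}$ of a law that does not depend on $s$.*

*Proof of (a).* The joint law of the observed label and the two true classes is invariant under permutations of the carriers. Condition on the label, on the coarse classes, and on whether the true classes coincide. The law of a hint is affine in $a_c$. So the joint law of the two hints depends on $s$ only through
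$$\sum_ca_c,\qquad\sum_ca_ca_c^\top,\qquad\sum_{c\ne c'}a_ca_{c'}^\top.$$
The first two sums determine the third. They are independent of $s$ by (3) or (4). ∎

*Proof of (b).* Consider all pairs of positions at most $w$ layers apart, each lost independently with probability $\eta$. Let the *record* consist of the boxes, the set of lost pairs, the labels of the other pairs, and the coarse filed classes. The observed pairs and labels can be generated from the record using independent randomness.

*Step 1: invisible exchanges.* For each multiple $t<n$ of $w$, call the boundary between layers $t$ and $t+1$ *cut $t$*. The cut is *open* if both of the following hold:

- $\pi_t(1)$ and $\pi_t(2)$ are carriers;
- every pair that crosses the cut and has both ends filed in $\{\pi_t(1),\pi_t(2)\}$ is lost.

Let $\tau_t$ be the transposition of these two classes if the cut is open, and the identity otherwise. We view it as an element of the group $\mathfrak S_k$ of permutations of the carriers.

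Fix the set of lost pairs. Let $\Phi_t$ be the map that replaces $\pi_u$ by $\tau_t\pi_u$ for all $u>t$. It preserves $\pi_t$ and the set of positions filed in $\{\pi_t(1),\pi_t(2)\}$, so it preserves $\tau_t$. Hence $\Phi_t$ is an involution, and it preserves the uniform law of $\pi=(\pi_1,\dots,\pi_n)$.

It also preserves the record. The boxes and coarse classes are unchanged, and the only labels that change belong to lost pairs. Finally, $\Phi_t$ preserves $\tau_{t'}$ for every earlier cut $t'$, because $\tau_{t'}$ depends only on the layers up to $t'+w\le t$.

Take independent fair bits $\xi_t$ and an independent uniform $\sigma_0\in\mathfrak S_k$. Apply the maps $\Phi_t^{\xi_t}$ from the last cut to the first, and then rename the carriers by $\sigma_0$. The result is
$$\pi'_u=\sigma_u\pi_u,\qquad\sigma_u=\sigma_0\prod_{\text{cuts }t<u}\tau_t^{\xi_t},\tag{6}$$
with the factors in increasing order of $t$. Given the lost pairs, $\pi'$ is uniform, and it has the same record as $\pi$. We may therefore generate the dataset from $\pi'$.

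*Step 2: mixing.* No pair crosses two cuts. The number of pairs that must be lost at cut $t$ does not depend on $\pi$ and is at most $2w(w+1)$. So the $\tau_t$ are independent. Each is a uniform transposition with some probability
$$\gamma_t\ge\eta^{2w(w+1)}\frac{k(k-1)}{K(K-1)}\ge\frac{k-1}{R^3},$$
and is the identity otherwise.

Multiplying a random permutation on the right by $\tau_t^{\xi_t}$ acts on its law by
$$(\Pi_tf)(\sigma)=\tfrac12\big(f(\sigma)+f(\sigma\tau_t)\big).$$
This is an orthogonal projection of $\ell^2(\mathfrak S_k)$ that fixes the constants. By Diaconis and Shahshahani [16], the operator that averages over all transpositions has eigenvalues at most $1-2/(k-1)$ on the orthogonal complement of the constants. For $f$ in that complement,
$$\mathbb E\|\Pi_tf\|_2^2=\langle f,(\mathbb E\Pi_t)f\rangle\le\Big(1-\frac{\gamma_t}{k-1}\Big)\|f\|_2^2\le(1-R^{-3})\|f\|_2^2.$$

Let $B$ be the product of the $\tau_t^{\xi_t}$ over a fixed interval of at least $R^5$ cuts. Let $\mu$ be the law of $B$ given $\pi$ and the lost pairs. Iterating the last bound gives $\mathbb E\|\mu-\mathrm{unif}\|_2^2\le e^{-R^2}$. By Cauchy–Schwarz, and since $k\le R$ and $R\ge3\ln R$,
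$$\mathbb E\,d_{\rm TV}(\mu,\mathrm{unif})\le\sqrt{k!}\,e^{-R^2/2}\le R^{-R}\le2^{-\kappa}.\tag{7}$$

*Step 3: hints come in small clusters.* Order the marked images by layer. Start a new *cluster* whenever two consecutive ones are at least $R^6$ layers apart. Since $w\le R$, consecutive clusters are separated by at least $R^5$ cuts.

A cluster with more than $L$ images contains a sequence of $L+1$ distinct marked images, each between $0$ and $R^6-1$ layers after the previous one. Such a sequence exists with probability at most
$$N\,(KR^6\cdot R^{-8})^L\le NR^{-L}=N2^{-\kappa}.\tag{8}$$

*Step 4: the law of the hints.* Condition on $\pi$, the lost pairs, the marks, the set of redrawn images and the coarse true classes of the redrawn images. The joint law of these variables does not involve $s$. They determine the record and all coarse true classes, so only the hints remain to be examined.

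A redrawn carrier image has an independent uniform carrier class. Its hint has a law independent of $s$, by (3). The classes of the images that are not redrawn are given by (6).

Let $B_i$ be the product of the factors in (6) between the last layer of cluster $i$ and the first layer of cluster $i+1$. The $B_i$, the permutation $\sigma_0$ and the remaining bits $\xi_t$ are conditionally independent. Replace every $B_i$ by an independent uniform permutation. The marks are independent of the $\tau_t$, so by (7) this changes the law of the transcript by at most $N2^{-\kappa}$.

After this replacement, the permutations $\sigma_u$ at the first layers of the clusters are independent and uniform, even given the remaining bits. Condition on those bits too. Different clusters now have independent hints.

Within one cluster, the carrier images that are not redrawn have classes $\sigma(c_1),\dots,\sigma(c_\ell)$. Here the $c_j$ are fixed, possibly with repetitions, and $\sigma$ is uniform. Their hints take values $\pm1$, so their joint law is determined by the moments
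$$\mathbb E_\sigma\prod_{j\in I}a_{\sigma(c_j)},\qquad I\subseteq[\ell].$$
These are symmetric polynomials of degree at most $\ell$. Outside the event in (8) we have $\ell\le L$, so they do not depend on $s$, by (3). On that event, set all hints to zero. We have reached a law independent of $s$, at a total cost of at most $2N2^{-\kappa}$. ∎

**Proof of Theorem 1.** Use the offline family for (a), with $R$ as in Lemma 5(b), and the online family for (b). We claim that every predictor of size $S$ has average error at least
$$\tfrac12-R^{-8}-2\operatorname{Adv}(\kappa,O(\kappa S))-3S^22^{-\kappa}.\tag{9}$$
The predictor reads at most $S$ images. We modify the experiment in three steps.

1. *Replace the last field of every image by a uniform string.* First replace $F_{s'}$ by a random function. All other randomness is independent of $s'$ and can be fixed by averaging. The experiment is then an oracle circuit of size $O(\kappa S)$, so the error changes by at most $\operatorname{Adv}(\kappa,O(\kappa S))$. The last fields are now independent and uniform unless two strings $\nu$ coincide, which has probability at most $S^22^{-\kappa}/2$.
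2. *Remove the key from the transcript.* The experiment now depends only on $s$, the training transcript, the test transcript and independent uniform strings. Replace the law of the training transcript by the key-independent law of Lemma 5. This costs at most $2S2^{-\kappa}$. The test transcript is independent of the training transcript, and its law does not depend on $s$ by Lemma 5(a).
3. *Replace the third field of every image by a uniform string.* The key $s$ now enters only through evaluations of $F_s$. So the argument of step 1 applies, at the same cost.

With probability at least $1-2R^{-8}$, neither test image is marked. On this event, the test label in the final experiment is a fair bit independent of the predictor's input. The error is therefore at least $1/2-R^{-8}$, and (9) follows.

Given $m$, let $R$ be the largest power of two with $R^C\le m$. For large $m$ we have $R\ge m^{1/(2C)}$. All conditions on $R$ then hold if $c\le1/(2C)$.

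Take $L=\lfloor K/16\rfloor$, so that $L\ge\max(2,K/32)$ and $k\le K/8$. By Lemma 4, both families are $(m,1/128)$-easy. Their key lengths satisfy
$$2^\kappa\ge m^{K/(64C)}\ \text{ (offline)},\qquad2^\kappa\ge m^{K^2/(8192C)}\ \text{ (online)},$$
and $2^\kappa\ge R$ in both cases. For $S\le2^{\beta\kappa/4}$ and large $m$, the bound (9) is at least $1/2-6R^{-\beta/2}$. The theorem follows for a sufficiently small $c$. ∎

## 4 Discussion and conclusions

The first two rows of Table 1 have the pattern observed in [1]: the two noise sources behave alike on sparse data and differently on dense data. In our setting the cause is the loss of class identity along the chains. SLN leaves every chain intact, whereas a fixed rate of PLN or deletion eventually makes the chains indistinguishable.

Inconsistent cycles are not needed for this effect. The proof of Lemma 5 tells the learner which labels are lost, and all remaining labels are consistent.

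The last row limits the online/offline correspondence. Under the assumption of Theorem 1, and with a growing number of classes, a clean dense dataset of polynomial size can be more useful to an efficient learner than any polynomial number of fresh pairs. The correspondence therefore cannot extend to all efficient training procedures, even without noise.

**Limitations.** The hard tasks are artificial, and the constants are not optimized. The separations require many classes and say nothing about ten-class benchmarks. Our algorithms are not gradient descent, so we do not refute the conjecture of [2] for standard optimizers. Our online model uses independent pairs, whereas the experiment in [1] makes one pass over a large chain dataset. The offline lower bound does not cover the same-index design of [1] or graphs with long-range pairs. The upper bounds require a statistical query learner.

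**Outlook.** Two questions remain open here. The first is the best constant in the exponent $\Theta(K)$. The second is how many long-range pairs must be added to the chains to restore polynomial-time learning under PLN.

## A Supplementary Material

Numerical subroutines (polynomial roots, matrix decompositions and uniform real numbers) are carried out to polynomially many bits. This adds errors exponentially smaller than the tolerances below, and we omit them.

### A.1 Reading the key from class labels (Lemma 4)

Tolerance $R^{-15}$ suffices. The query $\|\text{hint}\|_1$ has mean $R^{-8}$ on the carriers and $0$ elsewhere, so it identifies the carriers. Coordinate $j$ of the hint has mean $R^{-8}a_{c,j}/J$. We thus obtain the unordered list of the vectors $a_c$, with error at most $JR^{-7}$ per entry.

**Offline family.** Clip the estimates $\hat a_c$ to $[-1,1]$ and put $\hat p(z)=2^{k-1}\prod_c(z-\hat a_c)$. Let $\|\cdot\|$ be the supremum norm on $[-1,1]$.

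If $p$ has degree $k$ and a root $a\in[-1,1]$, the mean value theorem and Markov's polynomial inequality give
$$\|p(z)/(z-a)\|\le\|p'\|\le k^2\|p\|.$$
Moving one root by at most $R^{-7}$ therefore changes $p$ by at most $R^{-5}\|p\|$. Since $\|p_s\|\le3/2$, moving all $k$ roots gives
$$\|\hat p-p_s\|\le\tfrac32\big((1+R^{-5})^k-1\big)\le3R^{-4}.$$
Each Chebyshev coefficient of a polynomial is at most twice its supremum norm in absolute value. The coefficients in (2) are thus known to within $6R^{-4}<1/(2kR)$, and rounding recovers $s$.

**Online family.** In operator norm, $\|A\|\le LR^{-2}\le1/(2R)$. Since $U-I=-2A(I+A)^{-1}$, we get $\|U-I\|\le1/R$. So row $i$ of $U$ is the unique carrier vector whose estimated $i$-th entry exceeds $1/2$. This yields $\hat U$ with $\|\hat U-U\|\le L^2R^{-7}\le R^{-5}/4$.

We have $A=2(I+U)^{-1}-I$. Both $(I+U)^{-1}$ and $(I+\hat U)^{-1}$ have norm at most 1. Hence $2(I+\hat U)^{-1}-I$ is within $R^{-5}/2$ of $A$, and rounding recovers $s$.

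**The classifier.** Given $s$, decrypt the coarse classes of the two test images and compare them. This Siamese rule errs only on negative pairs of two carriers, so its error is
$$\frac{k(k-1)}{2K(K-1)}\le\frac{k^2}{2K^2}.$$
Since $\kappa\le R^3$, the total time and the length of an image are $R^{O(1)}$. ∎

### A.2 Simulating statistical queries from pairs (Theorem 2)

Let $\mathcal A$ be the algorithm witnessing that the family is easy.

**Removing SLN.** Write $v(g)=(\mathbb E_{D_c^q}g)_{c\le K}$. Then
$$\mathbb E_{D_c}g=\frac{v_c(g)-\frac qK\sum_{c'}v_{c'}(g)}{1-q}.$$
This correction commutes with reordering the classes and amplifies errors by at most $2/(1-q)$. After increasing $m$ polynomially, we may assume that $\mathcal A$ asks for $v(g)$, in any fixed ordering of the classes.

**Part (a).** If $\eta=0$, the positive pairs form exactly $K$ chains. Each is an independent sample from one $D_c^q$. Answer every query by averaging along the chains over $O(m^2\log m)$ fresh layers. Hoeffding's inequality and a union bound complete the proof.

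**Validation.** Offline data supply independent online pairs. For every odd $t<n$, consider the kept pairs joining position 1 of layer $t$ to layer $t+1$. At least one exists with probability at least $r$, and we then choose one uniformly. It has the law of an online pair.

By (1) and Hoeffding's inequality, $O(m^2\log(2H))$ online pairs suffice to select, with probability $0.99$, a classifier within $1/m$ of the best of $H$ given candidates. It remains to produce a list of candidates containing a valid output of $\mathcal A$.

Put $\delta=m^{-4}/1000$. For queries $g_1,\dots,g_t$ with $t\le m$, let $V_t$ be the $K\times t$ matrix with columns $v(g_i)$. Let $\Gamma$ be a group of orthogonal $K\times K$ matrices. A *$\Gamma$-estimator* uses fresh data and returns, with probability at least $1-\delta$, a matrix $Z$ with
$$\min_{O\in\Gamma}\|OZ-V_t\|_F\le\delta.$$
We construct two estimators and then show how to use them.

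For a pair $e$ with observed label $Y_e$, put $W_e=(Y_e-\tilde q/2)/(1-\tilde q)$. Given the images and their filed classes, $W_e$ has mean 1 if the filed classes agree, and mean 0 otherwise.

**An online estimator for the orthogonal group.** For an online pair $e=(x,x')$,
$$\mathbb E\big[2K\,W_e\,g_i(x)g_j(x')\big]=(V_t^\top V_t)_{ij}.$$
So $m^{O(1)}$ pairs estimate $G=V_t^\top V_t$ to Frobenius error $\delta^2/(2\sqrt m)$, with probability at least $1-\delta$.

Let $G'=Z^\top Z$, with $Z\in\mathbb R^{K\times t}$, be a positive semidefinite matrix of rank at most $K$ nearest to the estimate. Then $\|G'-G\|_F\le\delta^2/\sqrt m$, so the trace norm satisfies $\|G'-G\|_*\le\delta^2$. By polar decomposition,
$$\|ZV_t^\top\|_*=\|\sqrt{G'}\sqrt G\|_*\ge\operatorname{tr}\big(\sqrt{G'}\sqrt G\big).$$
Therefore
$$\min_{O\text{ orthogonal}}\|OZ-V_t\|_F^2=\operatorname{tr}G'+\operatorname{tr}G-2\|ZV_t^\top\|_*\le\|\sqrt{G'}-\sqrt G\|_F^2\le\|G'-G\|_*.$$
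The last step is the Powers–Størmer inequality [17], valid for all positive semidefinite matrices. This gives the estimator in time $m^{O(1)}$.

**An offline estimator for the permutation group.** We first estimate the sorted entries of $v(g)$ for a single query $g$.

For $\ell\le K$, take $\ell+1$ consecutive layers. Consider the paths $x_1,\dots,x_{\ell+1}$ that visit them in order along kept pairs $e_1,\dots,e_\ell$, and put
$$X_\ell=\sum_{\text{paths}}\ \prod_{i=1}^\ell\frac{W_{e_i}\,g(x_i)}r.$$
Deletions and label noise are independent across pairs, so only the $K$ positive chains contribute to the mean. Thus $\mathbb EX_\ell=\sum_cv_c(g)^\ell$. There are at most $K2^\ell$ paths, so $|X_\ell|\le2^{O(K)}$.

Let $\vartheta\in(0,1)$ be inverse polynomial in $m$, and put $\Delta=\frac12(\vartheta/(4K))^K$. Using $m^{O(K)}$ layers, we estimate all $K$ power sums to within $\Delta$, with failure probability at most $\delta/(4m)$. We clip the estimates to $[-K,K]$.

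Newton's identities turn them into a monic estimate $\hat p$ of $p(z)=\prod_c(z-v_c(g))$. The coefficients of $p$ have absolute value at most $2^K$. The error $E_\ell$ in the coefficient of $z^{K-\ell}$ therefore satisfies
$$E_0=0,\qquad E_\ell\le K\max_{j<\ell}E_j+2^K\Delta.$$
Hence $E_\ell\le(2K)^K\Delta$, and $|\hat p-p|\le(4K)^K\Delta<\vartheta^K$ on $|z|\le2$.

Consider the union of the discs of radius $\vartheta$ about the roots of $p$. On its boundary, $|p|\ge\vartheta^K$. By Rouché's theorem, each connected component contains equally many roots of $p$ and $\hat p$. Each component has diameter at most $2K\vartheta$. So the sorted real parts of the roots of $\hat p$ are within $2K\vartheta$ of the sorted entries of $v(g)$.

We now combine the columns. Draw $u$ uniformly from $[-1,1]^t$ and put $\alpha=\delta/(2K^2)$. For a fixed $z\ne0$, conditioning on all coordinates of $u$ except one where $|z_j|$ is largest gives
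$$\Pr\big[|\langle u,z\rangle|\le\alpha\|z\|_\infty\big]\le\alpha.$$
Apply this to all nonzero differences of rows of $V_t$. Let $u^{(j)}$ be $u$ with $\alpha$ added to coordinate $j$. With probability at least $1-\delta/2$, a single ordering of the classes sorts $V_tu$ and all the vectors $V_tu^{(j)}$ simultaneously.

Each of these $t+1$ vectors is $2m\,v(g)$ for a linear combination $g$ of the queries with $|g|\le1$, so we can estimate it in sorted form. In the common ordering, $(V_tu^{(j)}-V_tu)/\alpha$ is column $j$ of $V_t$. We obtain every entry with error at most $8mK\vartheta/\alpha$. The choice $\vartheta=\alpha\delta/(8m^2K)$ gives the estimator, in time $m^{O(K)}$.

**Handling adaptive queries.** We enumerate a set of *guesses* $U$. For the permutation group, these are its $K!$ elements. For the orthogonal group, they are the $m^{O(K^2)}$ matrices with entries in $[-1,1]\cap(\delta/K)\mathbb Z$. In both cases, every element of $\Gamma$ is within operator distance $\delta$ of a guess.

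Draw independent uniform shifts $\chi_{t,c}\in[0,1)$. For each $t\le m$, draw one batch of data and of random bits for the estimator. All guesses share these draws. For each guess $U$, run $\mathcal A$ for at most $m$ steps, answering its $t$-th query as follows.

1. Apply the estimator to $g_1,\dots,g_t$ with batch $t$, obtaining $Z$.
2. Put $Z_t=OZ$, where $O\in\Gamma$ minimizes the Frobenius distance from the first $t-1$ columns of $OZ$ to $Z_{t-1}$. We find $O$ by enumeration or by singular value decomposition, with a fixed rule for ties. For $t=1$, take $O=I$.
3. With $z_t$ the last column of $Z_t$, answer $\lfloor m(Uz_t)_c+\chi_{t,c}\rfloor/m$ for class $c$.

For the analysis, consider a *reference run* of $\mathcal A$ with answers $\lfloor m\,v_c(g_t)+\chi_{t,c}\rfloor/m$. These have tolerance $1/m$, so its output has error at most $\varepsilon$. Its queries $g_1,\dots,g_Q$ depend only on the shifts.

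Perform steps 1 and 2 on the reference queries. With probability at least $1-m\delta$, every call to the estimator succeeds. Then $Z_{t-1}$ and the first $t-1$ columns of $Z$ are both within $\delta$ of the orbit $\Gamma V_{t-1}$. So the distance minimized in step 2 is at most $2\delta$. Consequently, $z_t$ is within $2m\delta$ of column $t$ of $Z_Q$.

Choose $O^*\in\Gamma$ with $\|O^*Z_Q-V_Q\|_F\le\delta$, and a guess $U$ within $\delta$ of $O^*$. Since $\|z_t\|_2\le\sqrt K+\delta\le m$,
$$\|Uz_t-v(g_t)\|_2\le4m\delta\qquad\text{for all }t\le Q.$$

The shift $\chi_{t,c}$ is independent of the reference query $g_t$. So, with probability at least $1-8m^4\delta$, none of the numbers $m\,v_c(g_t)+\chi_{t,c}$ is within $4m^2\delta$ of an integer. When both events hold, induction on $t$ shows that the run with guess $U$ has exactly the queries and answers of the reference run.

Thus, with probability at least $0.99$, one of the runs outputs a classifier with error at most $\varepsilon$. Validation on fresh pairs completes the algorithm.

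The permutation group gives part (b). The orthogonal group gives part (c), with online pairs extracted from the offline data when necessary. Since the guesses share their batches, part (c) uses only $m^{O(1)}$ pairs. ∎

### A.3 Equivalence with one-way functions (Theorem 3)

**One-way functions give the gap.** Take $F$ secure against polynomial-size circuits [14, 15]. Use the offline family, with $K=R$ the least power of four that is at least $\max(16,\lambda)$, and with $k=\sqrt K$. Then $\kappa\ge\sqrt\lambda$.

By Lemma 4, the family is $(\lambda^{O(1)},1/(2K))$-easy. By (9) with $w=1$, every polynomial-size predictor has average error at least $1/2-o(1)$.

To sample in polynomial time, round the roots $a_c$ to $R$ binary digits. This changes the law of an image by at most $2^{-R}$ in total variation. Both conclusions survive after doubling $m$.

**The gap gives one-way functions.** Take an efficient sequence as in the theorem. Define a polynomial-time function $f$ of a task index $\theta$ and a string of random bits, as follows.

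1. Generate a list of $m^4$ online pairs with PLN from task $\theta$.
2. Run the statistical query algorithm, answering its queries from independently generated class-labeled samples. Call its output $h$. With polynomially many samples, $\operatorname{err}(h)=o(1)$ with probability $1-o(1)$.
3. Output the list, together with the number of its labels with which $h$ disagrees.

Any preimage of this output yields a classifier $h'$, described by at most $m$ bits, with the same number of disagreements on the same list. Apply Hoeffding's inequality and a union bound over all such descriptions. With probability $1-o(1)$, every disagreement frequency is within $1/m$ of its mean. By (1), we then have $\operatorname{err}(h')\le\operatorname{err}(h)+O(1/m)$ on the original task.

Suppose that polynomial-size circuits invert $f$ with probability at least $2/3$ for infinitely many $\lambda$. A predictor can extract the list from dense PLN data, as in A.2. It then runs the inverter on each of the $m^4+1$ possible counts, and keeps the resulting classifier with the fewest disagreements. Its average error is at most $1/3+o(1)$ for these $\lambda$, which contradicts the hypothesis.

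So every polynomial-size circuit fails to invert $f$ with probability at least $1/3$, for all large $\lambda$. Thus $f$ is weakly one-way, and Yao's amplification theorem [18] turns any weakly one-way function into a one-way function. ∎
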